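\documentclass[10pt,aps,prl,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\prlsection}[1]{{\em {#1}.---}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dep}{\mathcal{D}}
\newcommand{\pkey}{p_{\mathrm{key}}}
\newcommand{\pdep}{p_{\mathrm{dep}}}
\newcommand{\pcap}{p_{\mathrm{cap}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}

\title{With a Reusable Key, the Threshold for Adversarial Quantum Fault Tolerance\\ Depends on One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

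\begin{abstract}
Can cryptography raise the amount of noise that a quantum computer survives? We study circuits of bounded fan-in, with no classical side computer, whose gates and wiring are determined by a reusable secret key. An efficient adversary tampers freely with earlier runs and then corrupts a fraction $p$ of the wires after every layer. If (non-uniform) quantum-secure one-way functions exist, the threshold for $p$ equals the threshold for depolarizing noise of time-varying rate. If they do not exist even infinitely often, it is strictly smaller. This holds for every fan-in, including two-qubit gates. When the fan-in may be any constant, the gap is large. On qubits, a fraction between $11.8\%$ and $18.9\%$ can be tolerated if and only if one-way functions exist. On large qudits this interval runs from $19.3\%$ to nearly $50\%$. We also use a key to lift any bounded-degree scheme that tolerates a constant fraction of faults to the capacity threshold of the depolarizing channel, with bounded degree and larger constant fan-in.
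\end{abstract}

\maketitle

A quantum computer under attack faces an opponent who strikes after every layer of gates and who may have studied the machine for a long time. The threshold theorem~\cite{AB} protects a computation from independent faults. What fraction of deliberate faults can be survived, and does it matter that the opponent's computing power is limited?

For a single transmission, the second question was raised by Leung and Smith, who reached the hashing bound against adversarial errors with list codes and a short key~\cite{LS}. Arvind, Bansal, Koh, Haug, and Bharti made such a key reusable against efficient adversaries by means of pseudorandom unitaries, and they suggested bringing cryptographic guarantees into fault-tolerant architectures~\cite{source}. Their work leaves open whether a computational assumption is ever needed. Up to the hashing bound, transmission needs none: Haar random codes get there without a key~\cite{MTW}. Over large alphabets, efficient keyless codes correct errors on almost half of the registers~\cite{BGG}.

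For computation, Breuckmann, Golowich, and Vazirani tolerate $N^{1-o(1)}$ adversarial faults per step on $N$ qudits~\cite{BGV}. This has since been improved to a constant fraction on a graph of bounded degree~\cite{constfrac}. These schemes use no key, and they raise the question of how large the fraction can be.

We answer this question for machines with a reusable key and no classical side computer. With one-way functions, an efficient adversary is exactly as harmful as depolarizing noise of time-varying rate. If one-way functions fail even infinitely often, it is strictly more harmful, whatever code and decoder are used. When gates may have any constant fan-in, we obtain a wide interval of noise rates in which fault tolerance is \emph{equivalent} to the existence of one-way functions. The interval includes rates at which transmission needs no key at all.

The closest earlier work is Ref.~\cite{secretlinks}, which uses Pauli masks and moving cuts to show that secret links extend the lifetime of a memory under attack. Our positive direction rests on known ideas: Lipton's code scrambling~\cite{Lipton}, secret permutations~\cite{LS}, randomized compiling~\cite{WE}, and expander-based redistribution~\cite{AEL}. The main contribution is the converse. Its learning step adapts the posterior sampling of Naor and Rothblum~\cite{NR}; related necessity results are known for Bloom filters~\cite{NY} and for authentication with quantum secrets~\cite{QZ}. To our knowledge, neither the strict gap for two-qubit gates nor the equivalence with one-way functions was known.

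\prlsection{Keyed schemes}
A \emph{wire} is a register of $m$ qubits, of dimension $q=2^m$. The weight $\wt(E)$ of a Pauli operator is the number of wires on which it acts nontrivially. A \emph{gate} is a channel from $d\le\Delta$ wires to $d$ wires, so it may reset wires and toss local coins. A \emph{layer} is a tensor product of gates followed by a permutation of the wires. The dimension $q$ and the fan-in $\Delta\ge2$ are constants. Arbitrary gates with noise on the wires form the usual setting for upper bounds on thresholds~\cite{Razborov,FMS}. Throughout, \emph{efficient} means of polynomial size, possibly non-uniform, and one-way functions are secure against efficient quantum adversaries (see End Matter).

\begin{definition}[Keyed scheme]\label{def:scheme}
A scheme is an efficient deterministic classical map. Its inputs are a Clifford+T circuit $C$ of width and depth $n$, a key $\lambda\in\{0,1\}^\kappa$, and a run number $\nu\le2^n$. It outputs an encoder $\Enc$, layers $\Lambda_1,\dots,\Lambda_T$ on $N$ wires, and a decoder $\Dec$. The numbers $\kappa\ge1$, $N\ge n$ and $T$ depend only on $n$, and $T\to\infty$. The encoder does not depend on $C$. The decoder consists of a bounded number of layers followed by a circuit that does not depend on $C$.
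\end{definition}

The encoder and decoder are noiseless, and the last two conditions keep them from doing the computation. Noise acts at \emph{steps} $0,\dots,T$, where step $0$ follows $\Enc$ and step $t$ follows $\Lambda_t$. The input is a pure state $\psi$, possibly entangled with a reference. The \emph{error} of a run is one minus the overlap of its output with $C\psi$, averaged over a uniform key and all other randomness. Our adversary extends those of Refs.~\cite{LS,source} to circuits.

\begin{definition}[Adversary]\label{def:adv}
An adversary has \emph{budget} $p$ if at each step it applies a channel to the wires and its own memory, with Kraus operators of the form $\sum_{\wt(E)\le pN}E\otimes M_E$. It first has a \emph{learning phase} of polynomially many runs $\nu=1,2,\dots$ under the same key. There it chooses circuits and inputs, acts at each step with no limit on weight, and receives the outputs. It then attacks the next run within its budget. A scheme \emph{tolerates} $p$ if the error of that run tends to zero for every sequence $(C_n,\psi_n)$ and every efficient adversary of budget $p$.
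\end{definition}

The adversary knows the scheme, but it sees the gates and wiring only through their effect on the wires. Let $\pkey=\pkey(q,\Delta)$ be the supremum of the tolerated $p$.

The depolarizing channel $\Dep_p$ applies a uniformly random nonidentity Pauli operator to a wire with probability $p$. A scheme \emph{withstands depolarizing noise} $p$ if the error of its first run tends to zero for every sequence $(C_n,\psi_n)$ and all rates $p_0,\dots,p_T\le p$, where step $t$ applies $\Dep_{p_t}^{\otimes N}$. Let $\pdep=\pdep(q,\Delta)$ be the supremum of such $p$. It is positive by the threshold theorem. Finally, let $Q(p)$ be the quantum capacity of $\Dep_p$ in qubits per wire, and let $\pcap(q)$ be its smallest zero.

\prlsection{The threshold and one-way functions}
Put $\theta=1-q^{-1}$ and $\tau=1-q^{-2}$. Let $\beta_q$ be the unique solution in $(0,\tau/4)$ of
\begin{equation}\label{eq:beta}
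2\beta=(\theta-\beta)\sqrt{1-4\beta/\tau}.
\end{equation}
One has $\beta_2<0.118$, and $\beta_q<0.193$ for every $q$.

\begin{theorem}[Threshold dichotomy]\label{thm:main}
Fix $q$ and $\Delta\ge2$, and let
\begin{equation}
\bar p=\min\big\{\pdep-(\pdep/2)^{\Delta+1},\ \beta_q\big\}<\pdep .
\end{equation}
\begin{enumerate}
\item[(a)] If one-way functions exist, then $\pkey=\pdep$.
\item[(b)] If infinitely-often one-way functions do not exist, then $\pkey\le\bar p$.
\item[(c)] Unconditionally, no scheme tolerates any $p>\bar p$ if the adversary is given the key, or if it is computationally unbounded.
\end{enumerate}
\end{theorem}

For two-qubit gates the guaranteed gap is small. For large fan-in it is a constant factor, and the qualification ``infinitely often'' disappears.

\begin{theorem}[Equivalence]\label{thm:equiv}
Fix $q=2^m$. Then $\pdep(q,\Delta)\to\pcap(q)$ as $\Delta\to\infty$. For every $p$ with $\beta_q<p<\pcap(q)$, the following are equivalent:
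\begin{enumerate}
\item[(i)] one-way functions exist;
\item[(ii)] a scheme of some constant fan-in tolerates $p$.
\end{enumerate}
This range contains $[0.118,\,0.189]$ for $m=1$ and $[0.193,\,\frac12-\frac1{2m}]$ for $m\ge2$.
\end{theorem}

Both theorems are deduced in Appendix~\ref{app:thms} from the next four propositions.

\prlsection{Protocol}
We add idle wires to a scheme built for depolarizing noise. Around every step we apply and then undo a secret permutation, together with a secret Clifford and a secret Pauli operator on each wire. These operations are absorbed into the adjacent layers. Their coins come from a pseudorandom function of the run number.

\begin{proposition}\label{prop:scramble}
Assume one-way functions. If a scheme withstands depolarizing noise $p$, then a scheme with the same fan-in and depth tolerates $p$. Its error is at most twice the worst-case error of the first scheme, plus a negligible term.
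\end{proposition}
\begin{proof}
The Pauli masks make the adversary blind, and the other masks symmetrize its errors. See Appendix~\ref{app:scramble}.
\end{proof}

\prlsection{Attacks on a known circuit}
Random noise wastes part of its budget. For example, a fault on the input of a gate does nothing if all outputs of that gate are about to be destroyed. An adversary who knows the circuit can skip such faults and so imitate stronger noise. As with strict inequalities in percolation~\cite{AG}, this separates two thresholds without locating either.

\begin{proposition}[Imitation]\label{prop:thrift}
Let $0<u\le\tau$ and $p>u-(u/2)^{\Delta+1}$. Given layers $\Lambda_1,\dots,\Lambda_T$ and rates $p_0,\dots,p_{T-1}\le u$, $p_T=0$, an efficient adversary of budget $p$ can make the circuit implement the same channel as under depolarizing noise of these rates, up to diamond distance $O(T)e^{-\Omega(N)}$.
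\end{proposition}

The second attack does not weaken as the fan-in grows. Call a channel \emph{two-extendible} if it equals both marginals of some channel with two outputs. Such a channel cannot carry a qubit reliably.

\begin{proposition}[Cloning]\label{prop:clone}
For every $p>\beta_q$ there is a constant $\ell$ with the following property. Given any $\ell$ consecutive layers, an efficient adversary of budget $p$, acting at the $\ell+1$ adjacent steps, can bring them within diamond distance $e^{-\Omega(N)}$ of a two-extendible channel.
\end{proposition}
\begin{proof}
The attack is Algorithm~\ref{alg:attack}. It concentrates the budgets of many steps on a single time slice. Earlier faults make some wires of the slice classical, later faults cut others off from the output, and the remaining wires are cloned approximately. Appendix~\ref{app:attacks} proves both propositions.
\end{proof}

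\begin{algorithm}
\caption{Cloning attack}\label{alg:attack}
\KwData{Layers $\Lambda_0,\dots,\Lambda_L$; probabilities $z$ and $0=y_0<\dots<y_L<\frac12$}
\emph{Select} each gate of $\Lambda_0$ with probability $z$. Dephase the inputs of selected gates.\\
Give each gate of $\Lambda_1$ color $0$, color $1$, or no color, with probabilities $y_L$, $y_L$, $1-2y_L$.\\
Apply $\Dep_{\theta/2}$ to each wire from an unselected gate of $\Lambda_0$ to an uncolored gate of $\Lambda_1$.\\
Toss a fair bit $b$ and \emph{doom} the gates of color $b$. For $2\le j\le L$, doom each gate of $\Lambda_j$ with probability $y_{L+1-j}$.\\
Apply a uniformly random Pauli operator to each wire that leaves a doomed gate and does not enter one.
\end{algorithm}

\prlsection{Learning the circuit}
Both attacks need the layers of the attacked run, and these may change from run to run. The adversary predicts them from probes. A \emph{probe of intensity} $\alpha$ replaces each input wire of a layer, independently with probability $\alpha$, by half of a maximally entangled pair. It then measures the retained halves, and each output wire independently with probability $\alpha$, using a random Pauli basis for every qubit. Its \emph{record} lists all choices and outcomes.

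\begin{proposition}[Prediction]\label{prop:learn}
Let a $\kappa$-bit key $\lambda$ determine $r$ episodes, where episode $i$ consists of layers $\Lambda^\lambda_{i,1},\dots,\Lambda^\lambda_{i,\ell}$. In each episode, one uniformly chosen layer is probed with intensity $\alpha$. Let $Y_i$ be its index and record. Draw $i$ uniformly from $\{1,\dots,r\}$, and draw a fresh sample $\lambda'$ from the law of $\lambda$ given $(i,Y_{<i})$. Then
\begin{equation}\label{eq:learn}
\E\sum_{j=1}^{\ell}\big\|\Lambda^{\lambda}_{i,j}-\Lambda^{\lambda'}_{i,j}\big\|_\diamond\le c\,\ell N\sqrt{\kappa/r},
\end{equation}
where $c$ depends only on $q$, $\Delta$ and $\alpha>0$.
\end{proposition}
\begin{proof}
The records reveal at most $\kappa$ bits about the key, so the law of a typical record is predictable. Bounded fan-in turns this into closeness of the layers in diamond norm, even when $\lambda$ and $\lambda'$ prescribe different wirings. See Appendix~\ref{app:learn}.
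\end{proof}

For $\alpha=1$ the records can be sampled by a classical computer. This is why ordinary one-way functions appear: if there are none, $\lambda'$ can be sampled efficiently. For $\alpha<p$ the probes fit within the budget, so a machine that runs for long enough needs cryptography even if its key is used in only one run.

\begin{theorem}[A single long run]\label{thm:single}
Fix $q$, $\Delta$ and $p>\beta_q$. There is a constant $c_0$ such that every scheme with $T\ge c_0\kappa N^2$ has the following weakness. An unbounded adversary of budget $p$, with no learning phase, causes error at least $1/5$ on the identity circuit for all large $n$. If one-way puzzles do not exist, an efficient such adversary does so for infinitely many $n$.
\end{theorem}

The proof is also in Appendix~\ref{app:thms}.

\prlsection{Fixed hardware and rate}
Proposition~\ref{prop:scramble} uses arbitrary permutations and many idle wires. When the fan-in may be a large constant, both can be avoided by starting from a circuit that already tolerates some constant fraction of faults.

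\begin{theorem}[Boosting]\label{thm:boost}
Fix $q$, $d_0$, $\varepsilon>0$, $p<\pcap(q)$ and $0<R<Q(p)$. Consider a circuit of depth $T_0$ on $n_0$ qubits, whose gates act on vertices and edges of a graph of degree at most $d_0$. Suppose its error is at most $\delta$ under every sequence of Pauli errors of weight at most $\varepsilon n_0$ per step. Then there is a randomized circuit of depth $O(T_0)$ on $N\le n_0/R+O(1)$ wires, with error at most $\delta+O(T_0)e^{-\Omega(N)}$ against every adversary of budget $p$ who does not know its coins. Its layers contain no permutations, and its gates act on cliques of a fixed public graph of bounded degree.
\end{theorem}
\begin{proof}
Blocks of a code for $\Dep_p$ are placed on secret wires along an expander. See Appendix~\ref{app:boost}.
\end{proof}

Given one-way functions, the coins may again come from a reusable key, provided that the circuit and the adversary are efficient. If the given circuit uses a noiseless classical controller, the new one inherits it, and the adversary must not read it. Theorem~\ref{thm:boost} is meant to be composed with schemes such as that of Ref.~\cite{constfrac}. The factor $Q(p)$ is the most one can hope for, because the adversary can apply $\Dep_u$ for any $u<p$ (compare Ref.~\cite{FMS}).

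\prlsection{Discussion}
Ref.~\cite{source} used a cryptographic assumption as a tool for reusing a key. For computation above the noise rate $\beta_q$, in the model studied here, such an assumption cannot be avoided. The reason is that the gates which repair the data are small. An adversary who can find them can overwhelm them one at a time, and only pseudorandomness lets a short key keep them hidden for long.

The results have limits. We identify $\pkey$ with $\pdep$, and its limit with $\pcap$, but the numerical values of these stochastic thresholds are unknown. We bound the threshold without one-way functions but do not determine it. A central controller with an unlimited supply of private coins needs no assumption, since it can run our protocol with true randomness. The converses use noise after every layer and the absence of a classical side computer, so they do not apply as stated to Ref.~\cite{BGV}. It remains open whether the gap for two-qubit gates is in fact large, and whether the one-way puzzles in Theorem~\ref{thm:single} can be replaced by one-way functions.

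\onecolumngrid
\section*{End Matter}
\twocolumngrid

\prlsection{Conventions}
Gates are specified by their matrices, with entries in $\mathbb{Q}(i,\sqrt2)$. Such channels are dense among all channels. Efficient quantum adversaries may use quantum advice. We write $\TV$ for total variation distance. Implicit constants may depend on all fixed parameters. Every concentration bound of the form $e^{-\Omega(N)}$ below is the bounded-differences inequality, applied to a count that depends on $O(N)$ independent choices and changes by $O(1)$ when one choice is changed.

\prlsection{Cryptographic definitions}
An efficiently computable family of classical functions $f_n$ is \emph{one-way} if every efficient quantum adversary, given $f_n(x)$ for uniform $x$, finds a preimage with negligible probability. It is \emph{infinitely-often one-way} if, for every such adversary and every $a>0$, that probability is below $n^{-a}$ for infinitely many $n$.

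A \emph{one-way puzzle}~\cite{KT} consists of an efficient quantum sampler of classical pairs (solution, puzzle) and a verifier that need not be efficient. The verifier accepts sampled pairs with overwhelming probability. An efficient adversary who sees only the puzzle finds an accepted solution with negligible probability.

For a random pair $(X,Y)$, a \emph{posterior sampler of accuracy} $\zeta$ is an algorithm $S$ such that $(S(Y),Y)$ is within total variation distance $\zeta$ of $(X,Y)$.

\prlsection{Results used from the literature}

\begin{fact}[\cite{PRF}]\label{fact:prf}
One-way functions yield pseudorandom functions of any polynomial output length that are secure against efficient quantum adversaries.
\end{fact}

\begin{fact}[\cite{IL,CGG}]\label{fact:IL}
Fix $a>0$, and let $(X_n,Y_n)$ have an efficient classical sampler. If one-way functions do not exist, some efficient quantum posterior sampler has accuracy $n^{-a}$ for infinitely many $n$. If infinitely-often one-way functions do not exist, this holds for all large $n$. If one-way puzzles do not exist, it holds for infinitely many $n$ even when $(X_n,Y_n)$ has only an efficient quantum sampler.
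\end{fact}

The reduction of Ref.~\cite{IL} calls the inverter as a black box on classical inputs, so it applies to quantum inverters.

\begin{fact}[\cite{AB}]\label{fact:AB}
There is $\eta_0>0$ and a scheme with $q=\Delta=2$, which ignores its key, with the following property. Its error is negligible whenever each qubit at each step independently suffers a Pauli error with probability at most $\eta_0$.
\end{fact}

\begin{fact}\label{fact:cap}
The capacity $Q(p)$ is continuous~\cite{cont}. It is at least $m-H_2(p)-p\log_2(q^2-1)$, where $H_2$ is the binary entropy~\cite{BDSW}. If $p<\pcap$ and $R<Q(p)$, then for every $\eta>0$ there is a code of rate at least $R$, with a single decoder, whose entanglement fidelity is at least $1-\eta$ under independent noise $\Dep_u$ for every $u\le p$~\cite{BBN}.
\end{fact}

The last statement is the coding theorem for compound channels. It gives the rate $Q(p)$ because $\Dep_p$ is obtained from $\Dep_u$ by further depolarizing.

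\begin{fact}[\cite{Werner}]\label{fact:clone}
Both marginals of the optimal symmetric $1\to2$ cloner in dimension $q$ equal $\Dep_{\theta/2}$. In particular, $\pcap\le\theta/2$.
\end{fact}

\clearpage
\appendix
\onecolumngrid
\setcounter{secnumdepth}{2}

\begin{center}
\textbf{\large Appendix}
\end{center}

The appendices prove the four propositions and then the four theorems.

\section{From depolarizing noise to adversarial noise}\label{app:scramble}

\begin{lemma}[Pauli masks]\label{lem:mask}
Suppose a fresh, secret, uniformly random Pauli operator is applied to all wires just before each step and undone just after it. Then any adversary of budget $p$ acts on the machine as a random sequence of Pauli errors $E_0,\dots,E_T$ of weight at most $pN$. This sequence is independent of all other secret coins of the circuit.
\end{lemma}

\begin{proof}
Let $K_a=\sum_E E\otimes M_{a,E}$ be the Kraus operators at some step. Conjugation by the mask multiplies each $E$ by a sign. For $E\neq E'$ the product of the two signs has mean zero. The averaged step is therefore
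\begin{equation}
\sum_E\big(E\,\cdot\,E^\dagger\big)\otimes\mathcal M_E,
\qquad
\mathcal M_E(\sigma)=\sum_aM_{a,E}\,\sigma\,M_{a,E}^\dagger .
\end{equation}
Taking the normalized trace over the wires in $\sum_aK_a^\dagger K_a=I$ gives $\sum_{a,E}M_{a,E}^\dagger M_{a,E}=I$. Hence $\{\mathcal M_E\}$ is an instrument on the adversary's memory alone, and its outcome is the error that is applied. The memory starts out independent of the secret coins and interacts with the machine in no other way.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scramble}]
Let the given scheme have $N_0$ wires and $T$ layers. Add idle wires to reach $N=(T+1)N_0^2$. For each step $t$, draw independently a uniform permutation $\Pi_t$ of the wires, a product $G_t$ of uniform Clifford operators on single wires, and a uniform Pauli operator $P_t$. Put $U_t=P_tG_t\Pi_t$. Replace $\Lambda_t$ by the channel that applies $U_{t-1}^\dagger$, then $\Lambda_t\otimes\mathrm{id}$, then $U_t$. This is again a layer of fan-in $\Delta$. Append $U_0$ to the encoder and prepend $U_T^\dagger$ to the decoder. Every run of the new scheme uses the first run of the given scheme, under a fresh key.

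Suppose first that all these coins are truly random and independent between runs. The learning phase then reveals nothing about the coins of the attacked run. By Lemma~\ref{lem:mask}, we may fix the errors $E_0,\dots,E_T$ before drawing the $G_t$, the $\Pi_t$, and the key of the given scheme. At step $t$ the working wires occupy $N_0$ distinct uniformly random positions. Those that lie in the support of $E_t$ receive independent uniform nonidentity Pauli errors, because the Clifford group is transitive on these up to sign.

If the positions were drawn with replacement, this rule would produce exactly $\Dep_{p_t}^{\otimes N_0}$, with $p_t=\wt(E_t)/N\le p$. The true law is that law conditioned on the positions being distinct at every step. This event has probability at least $1-(T+1)N_0^2/(2N)=1/2$. The error is the expectation of a nonnegative function of the Pauli errors, so conditioning at most doubles it.

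Now take the coins of run $\nu$ to be $F_\lambda(\nu)$, with $F$ from Fact~\ref{fact:prf}. The whole experiment can be simulated efficiently, to negligible error, with classical queries to $F_\lambda$. The simulator takes two copies of $\psi_n$ as advice and ends with a swap test between the output and $C_n\psi_n$. The test accepts with probability one minus half the error. So replacing a random function by $F_\lambda$ changes the error negligibly.
\end{proof}

\section{Attacks on a known circuit}\label{app:attacks}

Both adversaries sample all their choices in advance and then apply a fixed sequence of channels. If these choices would touch more than $pN$ wires at some step, the adversary does nothing. In each proof we bound the probability that a given wire is touched at a given step by a constant smaller than $p$. Each independent choice affects $O(\Delta)$ wires, so a given step exceeds the budget with probability $e^{-\Omega(N)}$.

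\subsection{Imitating stronger noise}

\begin{proof}[Proof of Proposition~\ref{prop:thrift}]
Put $s=u/\tau\le1$ and $s_t=p_t/\tau\le s$. Depolarizing noise at step $t$ is obtained by \emph{marking} each wire independently with probability $s_t$ and applying a uniformly random Pauli operator to each marked wire. A marked wire is thereby replaced by the maximally mixed state. It is touched only if the sampled operator is not the identity, which has probability $\tau$.

Call step $t$ \emph{heavy} if $s_t>s/2$ and \emph{light} otherwise. Step $T$ is light. Sample all marks, and modify the heavy steps $t$ in increasing order as follows.
\begin{enumerate}
\item Suppose step $t+1$ is heavy. For every gate of $\Lambda_{t+1}$ whose outputs are all marked, remove the marks from its inputs.
\item Suppose step $t+1$ is light. For every gate $g$ of $\Lambda_{t+1}$ whose $d$ inputs are all marked, do the following with probability $s/4$. Remove these marks, and at the beginning of step $t+1$ overwrite the outputs of $g$ with the state $g(I/q^d)$.
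\end{enumerate}
Neither rule changes the channel implemented by the circuit. When rule 1 is applied, step $t+1$ still has its original marks. The outputs of the gate are then discarded, so any channel on its inputs is irrelevant. In rule 2, both versions discard the inputs of $g$ and produce $g(I/q^d)$. This state has constant size and can be prepared to accuracy $e^{-N}$ efficiently.

We bound the probability that a given wire is touched. Let $d\le\Delta$ be the size of the gate that it enters. At a heavy step followed by a heavy step, the probability is
\begin{equation}
\tau s_t\big(1-s_{t+1}^{\,d}\big)\le u\big(1-(s/2)^\Delta\big).
\end{equation}
At a heavy step followed by a light step, it is
\begin{equation}
\tau s_t\Big(1-\frac s4\,s_t^{\,d-1}\Big)\le u\Big(1-\frac12(s/2)^\Delta\Big).
\end{equation}
At a light step it is at most $\tau s/2+s/4\le 5u/6$, because $\tau\ge3/4$. Since $\frac12(s/2)^\Delta\le\frac18$ and $s\ge u$, all three bounds are at most $u-(u/2)^{\Delta+1}<p$.
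\end{proof}

\subsection{Cloning a time slice}

The left side of Eq.~(\ref{eq:beta}) increases from zero on $[0,\tau/4]$ and the right side decreases to zero, so $\beta_q$ is well defined. The right side increases with $\theta$ and $\tau$. For $q=2$ and $\beta=0.118$ the two sides are $0.236$ and $0.2325\ldots$. For $\theta=\tau=1$ and $\beta=0.193$ they are $0.386$ and $0.3853\ldots$. This gives the numerical bounds on $\beta_q$.

\begin{proof}[Proof of Proposition~\ref{prop:clone}]
\emph{Parameters.} Choose $u$ with $\beta_q<u<\min\{p,\tau/4\}$. Put
\begin{equation}
z=\frac u\theta,\qquad y_0=0,\qquad y_{j+1}=\frac{u}{\tau(1-y_j)} .
\end{equation}
The $y_j$ increase to the smaller root $y_\infty$ of $\tau y(1-y)=u$, which satisfies $1-2y_\infty=\sqrt{1-4u/\tau}$. Since $u>\beta_q$, we have $(\theta-u)(1-2y_\infty)<2u$. Fix $L\ge1$ with $(\theta-u)(1-2y_L)\le2u$. Set $\ell=L+1$, call the given layers $\Lambda_0,\dots,\Lambda_L$, and run Algorithm~\ref{alg:attack} with all choices independent. No gate after $\Lambda_L$ is doomed.

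\emph{Budget.} Dephasing applies a uniformly random diagonal Pauli operator, which is not the identity with probability $\theta$. A given wire is therefore touched with probability
\begin{align}
z\theta&=u &&\text{before }\Lambda_0,\\
(1-z)(1-2y_L)\,\theta/2=(\theta-u)(1-2y_L)/2&\le u &&\text{between }\Lambda_0\text{ and }\Lambda_1,\\
\tau\,y_{L+1-j}\,(1-y_{L-j})&=u &&\text{after }\Lambda_j,\quad 1\le j\le L .
\end{align}

\emph{Extendibility.} Fix the selected gates, the colors, and the doomed gates of $\Lambda_2,\dots,\Lambda_L$. Let $\mathcal N_b$ be the channel obtained for the bit $b$, averaged over the random Pauli operators. Mixtures of two-extendible channels are two-extendible, so it suffices to treat $(\mathcal N_0+\mathcal N_1)/2$.

Every output of a doomed gate is either replaced by a maximally mixed state or fed to another doomed gate. By backward induction from $\Lambda_L$, we may delete all doomed gates and discard their inputs without changing $\mathcal N_b$. Thus the part of $\mathcal N_b$ from $\Lambda_1$ onward is a channel $\mathcal K_b$ that reads only the wires that do not enter gates of color $b$.

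We build a channel with two receivers, $0$ and $1$. It applies the unselected gates of $\Lambda_0$ and distributes the wires of the slice between $\Lambda_0$ and $\Lambda_1$ as follows.
\begin{enumerate}
\item It measures the inputs of the selected gates in the computational basis and sends the result to both receivers. Each receiver prepares that basis state and applies the selected gates itself.
\item It sends each wire from an unselected gate to a gate of color $b$ to receiver $1-b$.
\item It applies the cloner of Fact~\ref{fact:clone} to each wire from an unselected gate to an uncolored gate, and sends one clone to each receiver.
\end{enumerate}
Receiver $b$ now holds every wire that $\mathcal K_b$ reads, with exactly the noise prescribed by the attack. It applies $\mathcal K_b$, so its marginal channel is $\mathcal N_b$. Exchanging the two outputs with probability $1/2$ makes both marginals equal to $(\mathcal N_0+\mathcal N_1)/2$.
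\end{proof}

\begin{lemma}\label{lem:ext}
Suppose that at some point of a run the wires pass through a two-extendible channel, and that all later operations are fixed channels on the wires. Then the error on a maximally entangled input is at least $1/4$, whatever happened earlier.
\end{lemma}

\begin{proof}
Apply the later operations, followed by $C^\dagger$, to both outputs of the extension. This gives a state on the reference $R$ and two $n$-qubit systems $B,B'$, with equal marginals on $RB$ and $RB'$. The projectors $\Phi_{RB}$ and $\Phi_{RB'}$ onto the maximally entangled state satisfy $\|\Phi_{RB}\Phi_{RB'}\|=2^{-n}$. Hence $\|\Phi_{RB}+\Phi_{RB'}\|\le1+2^{-n}\le3/2$, and each has expectation at most $3/4$.
\end{proof}

\section{Learning the circuit}\label{app:learn}

\begin{lemma}[Probes determine a layer]\label{lem:probe}
Let $\Lambda$ and $\Lambda'$ be layers on $N$ wires. Let $P$ and $P'$ be the laws of the records when they are probed with intensity $\alpha$, on arbitrary and possibly different states of the machine. Then $\|\Lambda-\Lambda'\|_\diamond\le c_1N\TV(P,P')$, where $c_1$ depends only on $q$, $\Delta$ and $\alpha$.
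\end{lemma}

\begin{proof}
Call the $N$ inputs and $N$ outputs of a layer its \emph{legs}, and identify a gate with its set of legs. For a set $B$ of legs, let $\Lambda_B$ be the channel from the inputs in $B$ to the outputs in $B$ that feeds maximally mixed states to all other inputs and discards all other outputs. Its Choi state $J_B$ is the marginal on $B$ of the Choi state of $\Lambda$. Define $\Lambda'_B$ and $J'_B$ in the same way.

Let $|B|\le2\Delta$. Consider the event that the probe chooses all legs in $B$, and all inputs of every gate of $\Lambda$ or $\Lambda'$ that meets $B$. This event can be read from the record. It concerns at most $2\Delta+4\Delta^2\le5\Delta^2$ legs, so it has the same probability, at least $\alpha^{5\Delta^2}$, under $P$ and $P'$. On this event, every gate that meets $B$ acts only on halves of maximally entangled pairs. The outcomes on $B$ are then those of random Pauli measurements on $J_B$ or $J'_B$, whatever the state of the machine. These measurements are informationally complete, and the dimension is at most $q^{2\Delta}$. Hence, for a constant $c_2=c_2(q,\Delta,\alpha)$,
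\begin{equation}\label{eq:local}
\|\Lambda_B-\Lambda'_B\|_\diamond\le q^{2\Delta}\|J_B-J'_B\|_1\le\eta,\qquad \eta:=c_2\TV(P,P').
\end{equation}

Let $g$ range over the gates of $\Lambda$ and $g'$ over those of $\Lambda'$. Each family partitions the legs into at most $N$ sets of size at most $2\Delta$. We have $\Lambda=\bigotimes_g\Lambda_g$, and the product structure of $\Lambda'$ gives $\Lambda'_g=\bigotimes_{g'}\Lambda'_{g\cap g'}$. Applying Eq.~(\ref{eq:local}) to each $g$, and symmetrically to each $g'$, yields
\begin{equation}
\Big\|\Lambda-\bigotimes_{g,g'}\Lambda'_{g\cap g'}\Big\|_\diamond\le N\eta,
\qquad
\Big\|\Lambda'-\bigotimes_{g,g'}\Lambda_{g\cap g'}\Big\|_\diamond\le N\eta .
\end{equation}
At most $2N$ of the intersections are nonempty. By Eq.~(\ref{eq:local}) again, the two products are within $2N\eta$ of each other. So $\|\Lambda-\Lambda'\|_\diamond\le4N\eta$.
\end{proof}

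\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Let $P_\lambda$ be the law of $Y_i$ given $(\lambda,i,Y_{<i})$, and let $\bar P$ be its law given $(i,Y_{<i})$. The chain rule gives $\sum_{i=1}^rI(\lambda;Y_i\,|\,Y_{<i})\le\kappa$ bits. By the inequalities of Pinsker and Jensen, $\E\TV(P_\lambda,\bar P)\le\sqrt{\kappa/r}$. The same bound holds for $\lambda'$, because $(\lambda',i,Y_{<i})$ has the same law as $(\lambda,i,Y_{<i})$. Thus
\begin{equation}
\E\TV(P_\lambda,P_{\lambda'})\le2\sqrt{\kappa/r}.
\end{equation}
The index $j$ of the probed layer is uniform and is part of $Y_i$. So $\TV(P_\lambda,P_{\lambda'})$ is the average over $j$ of the distances between the laws conditioned on $j$. These are the laws of probes of $\Lambda^\lambda_{i,j}$ and $\Lambda^{\lambda'}_{i,j}$ on some states of the machine. Lemma~\ref{lem:probe} gives Eq.~(\ref{eq:learn}) with $c=2c_1$.
\end{proof}

Suppose the exact posterior is replaced by a sampler of accuracy $\zeta$. Given $(i,Y_{<i})$, the sampler's output is independent of $\lambda$ and of the machine. The joint law of $(\lambda,i,Y_{<i},\lambda')$ therefore changes by at most $\zeta$, and so does the error of any subsequent attack.

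\section{Thresholds and the necessity of cryptography}\label{app:thms}

\subsection{The depolarizing threshold}

\begin{lemma}[Inner code]\label{lem:inner}
Let $p<\pcap$, $0<R<Q(p)$ and $\xi>0$. There is a code for $k\ge Rb$ qubits in $b$ wires, whose encoder and decoder share coins, with two properties. For every fixed Pauli error on the wires, the logical channel averaged over the coins is a Pauli channel. Under $\Dep_u^{\otimes b}$ with $u\le p$, this channel applies a nonidentity operator with probability at most $\xi/k$.
\end{lemma}

\begin{proof}
Choose $R'$ with $R<R'<Q(p)$. Choose $\eta>0$ so small that, for all large $h$, there is a qubit stabilizer code of length $h$ and rate at least $R/R'$ that corrects $2\eta h$ errors~\cite{CS}. Take the code of Fact~\ref{fact:cap} with parameters $R'$ and $\eta$, and let it encode $k_0$ qubits. Apply a shared uniformly random Pauli operator before encoding and undo it after decoding. This turns the logical channel into a Pauli channel with the same entanglement fidelity.

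Use $h$ such blocks with independent coins, and protect them with $k_0$ parallel copies of the stabilizer code. Syndrome decoding maps Pauli errors to Pauli errors, which gives the first property. Under $\Dep_u$ the blocks fail independently with probability at most $\eta$. By the Chernoff bound, more than $2\eta h$ of them fail with probability at most $e^{-\eta h/3}$. This is below $\xi/(k_0h)\le\xi/k$ for large $h$.
\end{proof}

\begin{lemma}\label{lem:limit}
For all $\Delta\ge2$ we have $0<\pdep(q,\Delta)\le\pcap(q)$, and $\pdep(q,\Delta)\to\pcap(q)$ as $\Delta\to\infty$.
\end{lemma}

\begin{proof}
Positivity follows from Fact~\ref{fact:AB}, using one qubit of each wire. Suppose a scheme withstands noise $\pcap$, and take the rates $(\pcap,0,\dots,0)$ with $C$ the identity. For large $n$ and some key, the scheme sends $n$ qubits through $\Dep_{\pcap}^{\otimes N}$ with entanglement fidelity near one. The resulting channel has positive coherent information, which contradicts $Q(\pcap)=0$.

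Now let $p<\pcap$. Store each qubit of the scheme in Fact~\ref{fact:AB} in its own block of the code in Lemma~\ref{lem:inner}, with $\xi=\eta_0$. The key supplies fresh coins for each block at each step. A gate of fan-in $2b$ decodes one or two blocks, applies the intended operation, and encodes again. The stored qubits suffer independent Pauli errors with probability at most $\eta_0$. So $\pdep(q,\Delta)\ge p$ for all $\Delta\ge2b$.
\end{proof}

\subsection{Reusable keys}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:scramble} gives $\pkey\ge\pdep$ under the hypothesis of (a). Conversely, an adversary of budget $p$ can skip the learning phase and apply depolarizing noise of any rates at most $u<p$. It exceeds its budget with probability $O(T)e^{-\Omega(N)}=o(1)$. Hence $\pkey\le\pdep$, which proves (a).

For (b) and (c), suppose that a scheme tolerates some $p>\bar p$ against the relevant class of adversaries.

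\emph{The adversary.} Fix a polynomially bounded power of two $r=r(n)$ with $cTN\sqrt{\kappa/r}\le1/n$, where $c$ is the constant of Proposition~\ref{prop:learn} for $\alpha=1$. Let $C_n$ be any sequence of circuits. The adversary draws $i$ uniformly from $\{1,\dots,r\}$. It requests $C_n$ in runs $1,\dots,i-1$, treats each run as an episode, and probes with intensity $1$. It samples $\lambda'$ from the posterior and computes the layers of run $i$ under $\lambda'$. It then applies to the real run $i$ one of the attacks of Appendix~\ref{app:attacks}, prepared for these predicted layers. The attack stays within the budget whether or not the prediction is right.

An unbounded adversary samples $\lambda'$ exactly. An adversary who is given the key takes $\lambda'=\lambda$. In case (b), note that a probe of intensity $1$ replaces every input of the layer. Its record comes from single-qubit measurements on the Choi state of the layer, which is a tensor product of states of constant size. So the pair $\big(\lambda,(i,Y_{<i})\big)$ has an efficient classical sampler, up to negligible error. Fact~\ref{fact:IL} gives an efficient posterior sampler of accuracy $O(1/n)$ for all large $n$. It changes the error by $o(1)$, so we may analyze the exact posterior.

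Let the \emph{hybrid circuit} use the layers of $\lambda'$ with the encoder and decoder of $\lambda$. By Proposition~\ref{prop:learn}, the real and hybrid circuits have errors within $1/n$ of each other whenever the same channels are applied to both at each step. These channels may depend on $\lambda'$.

\emph{Case $p>\beta_q$.} Take $C_n$ to be the identity, with a maximally entangled input, and use Proposition~\ref{prop:clone} on the first $\ell$ layers. By Lemma~\ref{lem:ext}, the hybrid circuit has error at least $1/4-o(1)$. So does the real circuit, a contradiction.

\emph{Case $p>\pdep-(\pdep/2)^{\Delta+1}$.} By Lemma~\ref{lem:limit} and Fact~\ref{fact:clone}, $\pdep<\tau$. So we can choose $u$ with $\pdep<u\le\tau$ and $u-(u/2)^{\Delta+1}<p$. Take any $C_n$, any $\psi_n$, and any rates $p_0,\dots,p_{T-1}\le u$, with $p_T=0$. Use the attack of Proposition~\ref{prop:thrift}. The following four errors then agree up to $o(1)$, each with the next:
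\begin{enumerate}
\item the real circuit under the attack;
\item the hybrid circuit under the attack;
\item the hybrid circuit under depolarizing noise of these rates;
\item the real circuit under depolarizing noise of these rates.
\end{enumerate}
The first tends to zero by assumption, so the last does too.

Define a new scheme whose key is $(\lambda,i)$ and which outputs run $i$ of the old scheme, with the layer $\Lambda_T$ moved into the decoder. It satisfies Definition~\ref{def:scheme}, since $r$ does not depend on $C_n$, $\psi_n$ or the rates. We have just shown that it withstands depolarizing noise $u>\pdep$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The limit is Lemma~\ref{lem:limit}. Together with Proposition~\ref{prop:scramble}, it shows that (i) implies (ii). If (i) fails, Fact~\ref{fact:IL} supplies the posterior sampler of the previous proof for infinitely many $n$. The case $p>\beta_q$ of that proof gives error at least $1/4-o(1)$ for these $n$, so (ii) fails.

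It remains to check the intervals. For $m=1$ we have $H_2(0.189)+0.189\log_23<1$. For $m\ge2$ and $p\le\frac12-\frac1{2m}$, Fact~\ref{fact:cap} gives $Q(p)>m-1-2mp\ge0$.
\end{proof}

\subsection{A single long run}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Take $\ell$ from Proposition~\ref{prop:clone}, and take $c$ from Proposition~\ref{prop:learn} with $\alpha=p/2$. Put $r=\lceil(100\,c\,\ell N)^2\kappa\rceil$. For a suitable $c_0$, the run contains $r$ episodes of $\ell$ consecutive layers, with one spare layer between episodes. No step is then adjacent to two episodes.

The input is maximally entangled. The adversary draws $i$ uniformly, probes episodes $1,\dots,i-1$, and samples $\lambda'$ from the posterior. It attacks episode $i$ as in Proposition~\ref{prop:clone}, using the layers predicted by $\lambda'$, and does nothing afterward. It gives up if a probe would exceed the budget, which has probability $O(r)e^{-\Omega(N)}=o(1)$.

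Fix $\lambda$, $i$, $Y_{<i}$ and $\lambda'$, and replace the layers of episode $i$ by the predicted ones. By Lemma~\ref{lem:ext}, the error is then at least $1/4-o(1)$. By Proposition~\ref{prop:learn}, the replacement changes the average error by at most $1/100$. So the real error is at least $0.24-o(1)$.

The pair $\big(\lambda,(i,Y_{<i})\big)$ has an efficient quantum sampler, which draws a key and runs the machine with the probes. If one-way puzzles do not exist, Fact~\ref{fact:IL} gives an efficient posterior sampler of accuracy $O(1/n)$ for infinitely many $n$. The rest of the attack is efficient.
\end{proof}

\section{Boosting on fixed hardware}\label{app:boost}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
We may assume that $n_0$ is large. By continuity, choose $p'\in(p,\pcap)$ with $R<Q(p')$. Take the code of Lemma~\ref{lem:inner} for $p'$, $R$ and $\xi=\varepsilon/(24(d_0+1))$. It stores $k$ qubits in $b$ wires. Put $\chi=d_0k+1$ and $\omega=\varepsilon/(24\chi)$, so that $\xi/k\le\omega$.

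\emph{Blocks.} Split the $n_0$ qubits into blocks of $k$, adding idle qubits if needed. Call two blocks adjacent if an edge of the given graph joins them. The block graph has degree at most $d_0k$, so by Vizing's theorem its edges split into $\chi$ matchings. Replace each given layer by $\chi$ layers, one for each matching, and perform the gates inside a block in the first of them. In each new layer, every block is decoded and encoded again. This is done by a gate of fan-in at most $2b$, which also applies the required operations to the block and its partner. Around each step, mask every wire by a fresh random Clifford operator and a fresh random Pauli operator. The inner code also uses fresh coins at each step.

\emph{Placement.} Choose $\sigma>0$ with $2\sigma^2\le\omega(p'-p)^2$. There is a constant $D\ge\sigma^{-2}$ such that $D$-regular bipartite multigraphs with normalized second singular value at most $\sigma$ exist on $v+v$ vertices for all large $v$; powers of expanders provide them~\cite{HLW}. Choose a multiple $\mu$ of $D$ with $b/\mu\le\omega$, and let $v=\lceil n_0/(k\mu)\rceil$.

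Group the blocks into $v$ \emph{pools} of $\mu$ blocks, adding idle blocks if needed. Divide $N=v\mu b\le n_0/R+O(1)$ wires into $v$ public \emph{cells} of $\mu b$ wires, and connect cells to pools by such a multigraph. At the start of the run, split each cell uniformly at random into $D$ equal parts and assign one part to each of its edges. Every pool receives $\mu b$ wires, which it assigns to the positions of its blocks by a uniformly random bijection.

Join two wires in the public graph if their cells are adjacent to the same pool, or to two pools that contain adjacent blocks. This graph has bounded degree, does not depend on the coins, and contains the wires of every gate as a clique.

\emph{One step.} By Lemma~\ref{lem:mask}, we may fix the adversary's Pauli errors before drawing the other coins. Consider one step. Let $x_a$ be the fraction of corrupted wires in cell $a$. The mean $\bar x$ of the $x_a$ is at most $p$.

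The fraction of corrupted wires in a pool has expectation equal to the average of the $x_a$ over its $D$ edges. By the bound on the singular value, these expectations have mean square deviation at most $\sigma^2$ from $\bar x$. The fraction is an average of $D$ variables with values in $[0,1]$. Variables from different cells are independent, and variables from the same cell have nonpositive covariance. So its variance is at most $1/D\le\sigma^2$. By Chebyshev's inequality, the expected proportion of pools whose fraction exceeds $p'$ is at most $2\sigma^2/(p'-p)^2\le\omega$.

Consider a pool with fraction $u\le p'$. A given block receives $b$ of its $\mu b$ wires without replacement. This is within total variation distance $b^2/(\mu b)\le\omega$ of sampling with replacement. After the Clifford masks, sampling with replacement gives exactly $\Dep_u^{\otimes b}$. By Lemma~\ref{lem:inner}, the block suffers a logical Pauli error with probability at most $2\omega$.

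There are $v\mu\le2n_0/k$ blocks, so the expected number of failing blocks is at most $6\omega n_0/k=\varepsilon n_0/(4\chi k)$. Given the physical errors, the blocks pass through independent Pauli channels. The number of failing blocks is thus a function of independent choices, one for each cell and one for each pool, and each choice affects at most $D\mu$ blocks. It exceeds $\varepsilon n_0/(2\chi k)$ with probability $e^{-\Omega(N)}$.

\emph{All steps.} By a union bound, except with probability $O(T_0)e^{-\Omega(N)}$, every new step causes a Pauli error on at most $\varepsilon n_0/(2\chi)$ stored qubits. A stored qubit takes part in at most one gate of each given layer. Each of its errors can therefore be moved, past no gate on that qubit, to the step just before or just after that layer. A step of the given circuit collects errors from at most $2\chi$ new steps, so it has weight at most $\varepsilon n_0$. The hypothesis bounds the resulting error by $\delta$.
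\end{proof}

\end{document}
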